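# The Price of Unobservable Capabilities in Attack-Graph Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network defender sees only some of the capabilities that an attacker collects. We ask how much it can lose by not seeing the others. We study security games built from logical attack graphs in which hidden capabilities are never revoked, turns are scheduled on visible information, and the attacker may idle. Suppose that $k$ hidden capabilities can be acquired in $N$ orders. We prove that if a fully informed defender achieves an observable objective with probability $y\sum_{i\le k}\ln^i(1/y)/i!$, then the partially observable game has value at least $y/N$. The bound does not depend on the visible part of the network or on the exploit probabilities. It is optimal at every value when $N=1$, and for every hidden structure when the informed defender wins with certainty. Certainty itself is expensive under partial observation: deciding whether an attack can be prevented with probability one is EXPSPACE-complete, and the defense can need $2^{\Omega(k)}$ bits of memory.

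## 1 Introduction

Monitoring every step of an attack is rarely affordable. An administrator who leaves some steps unmonitored needs to know how much protection this gives up. Analysis under full observation is well supported by tools, but on its own it gives only an upper bound on what a real defender can achieve.

Khakpour and Parker [13] model this situation by a stochastic game generated from an attack graph, in which some rules are unobservable. They merge the unobservable steps into the observable steps they enable, and solve the resulting perfect-information game. This does not measure the loss caused by hiding. It can also change the verdict (Example 2).

For general games, nothing can be said about that loss. A single hidden bit that is chosen afresh in every round can lower the value from one to zero. Attack graphs have more structure: the attacker keeps its hidden capabilities, and holding more of them never hurts it. We therefore ask: *given only the hidden part of an attack graph, how far can the defender's value fall below its value under full observation?*

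The answer is governed by the number $k$ of hidden capabilities and the number $N$ of orders in which they can be acquired. Not knowing *which* capability comes next can cost a factor $N$. Not knowing *when* it comes can cost a logarithmic factor per capability. For one hidden capability, the optimal relation between the two values is
$$V_{\rm full}\le V_{\rm po}\bigl(1+\ln(1/V_{\rm po})\bigr),$$
which is the curve in the prophet inequality of Hill and Kertz [11].

Under the assumptions of Section 3 (no revocation of hidden capabilities, visible scheduling, and an attacker that may idle), our contributions are:

1. a lower bound on the partially observable value in terms of $k$, $N$ and the fully observable value, for all observable Borel objectives;
2. games showing that the bound is optimal when $N=1$ or $V_{\rm full}=1$, and is always within a factor $N$ of optimal;
3. EXPSPACE-completeness of defense with probability one, and a doubly exponential lower bound on its number of memory states.

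Sections 2 and 3 set up the model. Sections 4 and 5 state the results, and Section 6 discusses their limits. Section 7 covers earlier work and Section 8 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Attack Graphs

An *attack graph* consists of finitely many Boolean *capabilities* and finitely many *rules*
$$c_1\wedge\dots\wedge c_m\vdash c .$$
The $c_i$ are the rule's *prerequisites* and $c$ is its *head*. Each rule has a rational success probability in $(0,1]$. Heads of rules are *derived* capabilities and are initially false. The remaining capabilities are *primitive* and are initially true. A rule is *enabled* when its prerequisites hold and its head does not.

### 2.2 A Family of Functions

For $j\ge0$, put $\Gamma_j(0)=0$ and
$$\Gamma_j(y)=y\sum_{i=0}^{j}\frac{\ln^i(1/y)}{i!}\qquad(0<y\le1).$$
The derivative telescopes to $\Gamma_j'(y)=\ln^j(1/y)/j!$. Hence $\Gamma_j$ is an increasing bijection of $[0,1]$. As $v\to0$, we have $\Gamma_j^{-1}(v)\sim j!\,v/\ln^j(1/v)$.

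## 3 Security Games with Hidden Capabilities

**Assumptions.** We use the turn-based games of [13], with the following assumptions throughout.

- A set $H$ of derived capabilities is *hidden* and the other capabilities are *visible*. The unobservable rules are exactly those with a hidden head.
- The defender's commands neither read nor write hidden capabilities. This is the condition of observable defense triggers in [13].
- The scheduler does not read hidden capabilities.
- The attacker may idle. In the syntax of [13], this amounts to one extra rule with success probability zero.

**Definition 1 (Security Game).** A state is a pair $(o,h)$. The set $h\subseteq H$ contains the hidden capabilities that hold. The *observation* $o$ is a valuation of the visible capabilities, of the defender's own Boolean variables, and of a variable naming the active player.

- On its turn, the attacker idles or attempts one enabled rule. An attempt makes the head true with the rule's probability, and otherwise changes nothing.
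- On its turn, the defender executes a command whose guard holds in $o$, or skips if there is none. A command is a rational distribution over assignments to visible capabilities and defender variables.
- In both cases the next active player is $\mathsf{sch}(o)$.

Guards, assignments and $\mathsf{sch}$ are given by Boolean formulas. Initially $h=\emptyset$.

Idling, failing and gaining a hidden capability all produce the same next observation. We call these moves *silent*.

**Strategies and Values.** Strategies are randomized and history-dependent. The attacker sees the whole history. An *informed* defender sees the past states and its own commands. An *observation-based* defender sees the past observations and its own commands. Both players have perfect recall, so we may describe strategies using private random choices [2].

An *objective* is a Borel set $W$ of infinite observation sequences. The values $V_{\rm full}$ and $V_{\rm po}$ are $\sup_\sigma\inf_\tau\Pr^{\sigma,\tau}(W)$, where $\tau$ ranges over attacker strategies and $\sigma$ over informed and observation-based strategies, respectively. Clearly $V_{\rm po}\le V_{\rm full}$.

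The *safety objective* requires that a visible capability $\mathsf{goal}$ never holds. The rPATL formula $\langle\!\langle D\rangle\!\rangle\mathsf P_{\bowtie q}[\mathsf F\,\mathsf{goal}]$ says that some defender strategy makes the probability of reaching $\mathsf{goal}$ satisfy $\bowtie q$ against every attacker.

**Definition 2 (Hidden Structure).** The *hidden structure* $\mathcal H$ is the set of unobservable rules, with their visible prerequisites and their probabilities erased. An *order* is a permutation of $H$ in which each capability is the head of a rule of $\mathcal H$ whose prerequisites occur earlier. We put $k=|H|$ and let $N$ be the number of orders.

We discard hidden capabilities that $\mathcal H$ cannot derive, together with the rules that mention them. Thus $1\le N\le k!$.

**Example 1.** If the hidden capabilities do not depend on one another, then $N=k!$. If they form a chain of privilege escalations, then $N=1$.

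**Protocols.** In our constructions the players alternate and the defender moves first. The primitive capabilities act as *switches*. To *offer* a set of switches, the defender makes exactly these true, and the attacker then has one move. A *protocol* is a sequence of offers, enforced by the defender's guards and counters. The defender has only the choices that the protocol mentions. After the protocol ends, it offers $\emptyset$ forever.

**Example 2.** Let $H=\{c_1,c_2\}$. Take the rules $\mathsf{free}\vdash c_i$ and $c_i\wedge\mathsf{hit}_i\vdash\mathsf{goal}$ for $i=1,2$, all with probability one. The defender offers $\mathsf{free}$, and then must offer one of $\mathsf{hit}_1,\mathsf{hit}_2$. Here $V_{\rm full}=1$ and $V_{\rm po}=1/2$.

The transformation of [13] guards the goal by $\mathsf{free}\wedge\mathsf{hit}_i$, which never holds on an attacker's turn. It therefore reports that the attack can be prevented with certainty. So Theorem 1 of [13], as stated in the arXiv version, needs further hypotheses. The attack in this example idles only when no rule is enabled.

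## 4 The Price in Probability

**Theorem 1.** *For every security game and every objective,*
$$V_{\rm po}\ \ge\ \frac{\Gamma_k^{-1}(V_{\rm full})}{N}.$$

*Proof.* See Appendix A.

The defender keeps an estimate $h$ that it hopes contains the true hidden set, and plays as an informed defender would against $h$. It secretly guesses the next capability $c$ and draws a random threshold. When the informed value against $h\cup\{c\}$ exceeds the threshold, it adds $c$ to the estimate. Adding $c$ too early still secures the threshold, because the attacker is then weaker than assumed.

**Theorem 2.** *Let $\mathcal H$ be a hidden structure with $k\ge1$ capabilities and $N$ orders. Among the games with hidden structure $\mathcal H$ and the safety objective:*

*(a) there is one with $V_{\rm full}=1$ and $V_{\rm po}=1/N$;*

*(b) for all $x\in(0,1)$ and $\varepsilon>0$, there is one with $V_{\rm po}\le x+\varepsilon$ and $V_{\rm full}\ge\Gamma_k(x)-\varepsilon$.*

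*Proof.* See Appendix B.

Let $\varphi_{\mathcal H}(v)$ be the infimum of $V_{\rm po}$ over all games and objectives with hidden structure $\mathcal H$ and $V_{\rm full}\ge v$. The two theorems give the following.

**Corollary 1.** *For $k\ge1$ and $v\in(0,1]$,*
$$\Gamma_k^{-1}(v)/N\ \le\ \varphi_{\mathcal H}(v)\ \le\ \min\{\Gamma_k^{-1}(v),\,1/N\}.$$
*In particular:*

- *$\varphi_{\mathcal H}(1)=1/N$;*
- *if $N=1$, then $\varphi_{\mathcal H}=\Gamma_k^{-1}$;*
- *for fixed $\mathcal H$, $\varphi_{\mathcal H}(v)=\Theta\bigl(v/\ln^k(1/v)\bigr)$ as $v\to0$.*

For $k=1$, the supremum of $V_{\rm full}-V_{\rm po}$ is therefore $\max_x x\ln(1/x)=1/e$. If the informed value is $0.99$, hiding one capability leaves a value of at least $0.86$, however large the network is.

**Corollary 2.** *The formula $\langle\!\langle D\rangle\!\rangle\mathsf P_{<1}[\mathsf F\,\mathsf{goal}]$ holds for an observation-based defender if and only if it holds for an informed one. It can be decided in EXPTIME.*

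*Proof.* Under full observation both players have optimal memoryless strategies [8], so the formula is equivalent to $V_{\rm full}>0$. Theorem 1 then gives $V_{\rm po}>0$. The converse is immediate. Positivity of $V_{\rm full}$ is decided by the standard graph algorithm, in time polynomial in the number of states. ∎

## 5 The Price of Certainty

For safety, the strategies behind Theorem 1 use a number of memory bits linear in the number of variables. Excluding the attack altogether is much more demanding.

**Theorem 3.** *Deciding whether an observation-based defender can ensure $\langle\!\langle D\rangle\!\rangle\mathsf P_{\le0}[\mathsf F\,\mathsf{goal}]$ is EXPSPACE-complete. Hardness holds for alternating turns, acyclic attack graphs with at most three prerequisites per rule, and any choice of positive success probabilities.*

A finite-memory strategy chooses commands from its memory state and the current observation. It updates the memory from these and from its own command. Both steps may be randomized.

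**Theorem 4.** *If an observation-based defender can ensure $\langle\!\langle D\rangle\!\rangle\mathsf P_{\le0}[\mathsf F\,\mathsf{goal}]$, it can do so with $2^{2^k}$ memory states. For every $n\ge1$ there is a game of size polynomial in $n$, with $k=5n+2$, in which it can ensure the formula but needs at least $2^{2^n}$ memory states.*

*Proof of Theorems 3 and 4.* See Appendix C.

The difficulty in the lower bounds is that the attacker makes at most $k$ hidden changes in a whole play, can test them only positively, and can postpone them. We show that it can nevertheless secretly record any one of exponentially many past events, and can never forge the record.

Under full observation the same decision problem is in EXPTIME. So unless EXPTIME equals EXPSPACE, no polynomial-time transformation into perfect Boolean security games preserves this formula. Unconditionally, a controller that enforces the formula can need exponentially many Boolean variables.

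## 6 Discussion

Theorem 1 needs hidden capabilities to be permanent. If the defender could reset $c_1$ and $c_2$, a protocol that repeats Example 2 forever would have $V_{\rm full}=1$ and $V_{\rm po}=0$. Idling and visible scheduling let a stronger attacker imitate a weaker one (Lemma 1). We make no claim without them, or for capabilities that have both observable and unobservable rules.

Our constructions let the defender restore switches as well as revoke them, which the definitions of [13] allow. A defender that can only revoke may admit better bounds.

When $N>1$ and $v<1$, Corollary 1 determines $\varphi_{\mathcal H}(v)$ only up to a factor of at most $N$. We leave the exact curve open.

## 7 Related Work

**Games on Attack Graphs.** The assumption that attackers keep their capabilities goes back to Ammann et al. [1]. Miehling et al. [17] treat partially observed defense on such graphs as a POMDP. Tan et al. [20] optimize defenses on series-parallel graphs against adaptive attackers. Our model comes from [13]. We know of no earlier bound that relates the two values through the hidden part of the graph alone.

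**Partial Observation.** Approximating undiscounted POMDP values is undecidable in general [16]. Algorithms exist for discounted one-sided games [12], multi-environment MDPs [3, 6], posterior-deterministic POMDPs [10], and hidden games with a Doeblin condition [7]. These approximate the value of a given instance, whereas Theorem 1 is a uniform inequality. Acting on fully observable values is a familiar POMDP heuristic [15], which has no such guarantee in general.

Succinct games with private information are 2EXPTIME-complete [18, 19]. Theorem 3 places our class in EXPSPACE and shows that this is tight. Its upper bound combines the knowledge construction [5, 18] with the kind of recursion used for multi-environment MDPs [21]. There knowledge only shrinks, while here it both grows and shrinks. Checking a computation at a secret position is Reif's idea [18], and recursively defined exponential words appear in hardness proofs for partially ordered automata [14]. What we add is an implementation by polynomially many positive rules with permanent effects.

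**Prophet Inequalities.** Hill and Kertz [11] proved that if optimal stopping of a $[0,1]$-valued process yields $x$, then the expected maximum is at most $x-x\ln x=\Gamma_1(x)$. Random thresholds spread over a logarithmic scale are standard in online search [9]. We adapt this device to an adversarial game and iterate it along the hidden structure.

## 8 Conclusions

When hidden capabilities are permanent, scheduling is visible and the attacker may idle, the fully observable game gives a lower bound on the defender's value as well as an upper bound. The lower bound depends only on the number of hidden capabilities and the number of their orders. A positive chance of defense always survives hiding. A certain defense may not survive, and deciding whether it does is EXPSPACE-complete.

## References

[1] P. Ammann, D. Wijesekera, S. Kaushik. Scalable, graph-based network vulnerability analysis. *CCS*, 2002.

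[2] R. J. Aumann. Mixed and behavior strategies in infinite extensive games. *Advances in Game Theory*, 1964.

[3] B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.

[4] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[5] K. Chatterjee, L. Doyen, T. Henzinger, J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *LMCS* 3, 2007.

[6] K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.

[7] K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

[8] A. Condon. The complexity of stochastic games. *Inf. Comput.* 96, 1992.

[9] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 2001.

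[10] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.

[11] T. P. Hill, R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. AMS* 278, 1983.

[12] K. Horák, B. Bošanský, V. Kovařík, C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. arXiv:2010.11243, 2020.

[13] N. Khakpour, D. Parker. Partially-observable security games for automating attack-defense analysis. arXiv:2211.01508, 2022.

[14] M. Krötzsch, T. Masopust, M. Thomazo. Complexity of universality and related problems for partially ordered NFAs. *Inf. Comput.* 255, 2017.

[15] M. Littman, A. Cassandra, L. Kaelbling. Learning policies for partially observable environments: scaling up. *ICML*, 1995.

[16] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.

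[17] E. Miehling, M. Rasouli, D. Teneketzis. A POMDP approach to the dynamic defense of large-scale cyber networks. *IEEE TIFS* 13, 2018.

[18] J. Reif. The complexity of two-player games of incomplete information. *JCSS* 29, 1984.

[19] J. Rintanen. Complexity of planning with partial observability. *ICAPS*, 2004.

[20] R. K. M. Tan, H. H. Chin, C. K. Ling. Security games on series-parallel attack graphs with adaptive attackers. arXiv:2608.21259, 2026.

[21] M. van der Vegt, N. Jansen, S. Junges. Robust almost-sure reachability in multi-environment MDPs. *TACAS*, 2023.

## Appendix

### A. Proof of Theorem 1

Fix a game and an objective $W$. We use the following notation.

- $h+c$ stands for $h\cup\{c\}$.
- $\mathrm{next}(h)$ is the set of $c\in H\setminus h$ that are heads of rules of $\mathcal H$ with all prerequisites in $h$. It is nonempty for $h\ne H$: take the first element outside $h$ in any order.
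- $N(H)=1$, and $N(h)=\sum_{c\in\mathrm{next}(h)}N(h+c)$ for $h\neq H$. Thus $N(h)\ge1$ and $N(\emptyset)=N$.
- Let $\rho$ be a finite observation sequence ending in $o$. A *play from $(\rho,h)$* starts in the state $(o,h)$. It is *won* if $\rho$, followed by the later observations, belongs to $W$. We write $\rho_t$ for $\rho$ extended by the next $t$ observations.
- $v(\rho,h)$ is the value from $(\rho,h)$ for an informed defender.

For an informed strategy $\sigma$, let $\sigma_h$ play as $\sigma$ would if the hidden set had always been $h$. On histories where this is undefined, it plays any enabled command. The strategy $\sigma_h$ is observation-based, and it is legal because guards do not read $H$.

**Lemma 1.** *Suppose that $\sigma$ wins from $(\rho,h)$ with probability at least $w$ against every attacker. Let $g\subseteq h$, and let $\sigma_h$ play against any attacker $\tau$ from $(\rho,g)$. Let $T$ be the first time at which the hidden set is not contained in $h$, and let $C$ be the capability gained at that time. Put*
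$$Z=\begin{cases}v(\rho_T,h+C)&\text{if }T<\infty,\\ 1&\text{if }T=\infty\text{ and the play is won},\\ 0&\text{otherwise.}\end{cases}$$
*Then $C\in\mathrm{next}(h)$ whenever $T<\infty$, and $\mathbb E[Z]\ge w$.*

*Proof.* The rule that gives $C$ has its hidden prerequisites in $h$, which proves the first claim.

Define an attacker $\tau'$ from $(\rho,h)$. It privately runs $\tau$ on a simulated hidden set, initially $g$. While that set is contained in $h$, it acts as follows.

- If $\tau$ attempts a rule with head in $h$, then $\tau'$ idles and draws the outcome privately.
- Otherwise $\tau'$ copies the move of $\tau$ and uses the real outcome.

A copied rule is enabled, since its hidden prerequisites lie in $h$ and its head does not hold. Before time $T$ the real hidden set stays equal to $h$, so $\sigma$ acts as $\sigma_h$. Silent moves give the same observation, and the scheduler reads only observations. Hence, up to and including time $T$, the simulated play has the same law as the play of $\sigma_h$ against $\tau$.

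If $T<\infty$, the real hidden set at time $T$ is $h+C$. Let $\tau'$ then switch to a reply that holds the continuation of $\sigma$ to at most $v(\rho_T,h+C)+\varepsilon$. This gives $w\le\mathbb E[Z]+\varepsilon$ for every $\varepsilon>0$. ∎

**Lemma 2.** *Let $j=|H\setminus h|$. For every $\rho$ and $\varepsilon>0$, there is one observation-based strategy that wins from $(\rho,g)$, for all $g\subseteq h$ and against all attackers, with probability at least*
$$\frac{\Gamma_j^{-1}(v(\rho,h))}{N(h)}-\varepsilon .$$

*Proof.* We use induction on $j$. We may assume $v(\rho,h)>0$. Choose $y$ with $0<y<\Gamma_j^{-1}(v(\rho,h))$, within $\varepsilon/2$ of the upper limit. Choose an informed $\sigma$ that guarantees at least $\Gamma_j(y)$ from $(\rho,h)$.

**Base Case.** If $j=0$, then $T=\infty$ in Lemma 1. So $\sigma_h$ wins with probability at least $\Gamma_0(y)=y$, and $N(h)=1$.

**Inductive Step.** Let $j\ge1$ and put
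$$\kappa=\int_y^1\frac{\Gamma_{j-1}'(\theta)}{\theta}\,d\theta=\frac{\ln^j(1/y)}{j!}.$$
Then $\Gamma_j(y)-\Gamma_{j-1}(y)=\kappa y$. The defender privately and independently draws

- $c\in\mathrm{next}(h)$, with probability $N(h+c)/N(h)$;
- $Y\in[y,1]$, with density $\Gamma_{j-1}'(\theta)/(\kappa\theta)$.

It follows $\sigma_h$ until the first time $S\geq 0$ at which
$$v(\rho_S,h+c)>\Gamma_{j-1}(Y).$$
It then switches to the strategy that the induction hypothesis provides for $\rho_S$, $h+c$ and $\varepsilon/2$. The resulting strategy is observation-based.

Fix $g\subseteq h$ and an attacker $\tau$. Call the play of $\sigma_h$ against $\tau$ the *reference play*, and sample it independently of $(c,Y)$. We couple the actual play with it so that they agree up to time $S$. Let $T,C,Z$ refer to the reference play, and define the disjoint events
$$B_1=\{S<T\}\cup\{S=T<\infty,\ c=C\},$$
$$B_2=\{S=T=\infty\text{ and the reference play is won}\}.$$

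The event $B_1$ is determined by $(c,Y)$ and the play up to time $S$. On $B_1$, the hidden set at time $S$ is contained in $h+c$. By the induction hypothesis, the defender then wins with conditional probability at least $Y/N(h+c)-\varepsilon/2$. On $B_2$ it wins outright. Since $Y/N(h+c)\le1$,
$$\Pr(\text{win})\ \ge\ \mathbb E\Bigl[\frac{Y}{N(h+c)}\,\mathbf 1_{B_1\cup B_2}\Bigr]-\frac\varepsilon2.\tag{1}$$

When $T=\infty$, define $C$ to be a fixed element of $\mathrm{next}(h)$. We claim that
$$\{c=C,\ \Gamma_{j-1}(Y)<Z\}\subseteq B_1\cup B_2.$$
Indeed, if $T<\infty$, the left-hand event makes the switching condition true at time $T$, so $S\le T$. If $T=\infty$, it forces $Z=1$, so the reference play is won. Then $B_1$ holds if $S$ is finite and $B_2$ holds otherwise.

Conditioned on the reference play, the expectation in (1) is therefore at least
$$\frac1{N(h)}\int_y^1\theta\,\mathbf 1\{\Gamma_{j-1}(\theta)<Z\}\,\frac{\Gamma'_{j-1}(\theta)}{\kappa\theta}\,d\theta=\frac{\max\{0,\,Z-\Gamma_{j-1}(y)\}}{\kappa N(h)}.$$
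Lemma 1 gives $\mathbb E[Z]\ge\Gamma_j(y)$. Hence
$$\Pr(\text{win})\ \ge\ \frac{\Gamma_j(y)-\Gamma_{j-1}(y)}{\kappa N(h)}-\frac\varepsilon2=\frac{y}{N(h)}-\frac\varepsilon2,$$
which suffices by the choice of $y$. ∎

Theorem 1 is the case where $h=\emptyset$ and $\rho$ is the initial observation.

For safety, $\sigma$ can be taken memoryless. Until the goal is reached, $v(\rho,h)$ depends only on $h$ and the last observation. The strategy then needs to store only $h$, $c$ and the rank of $\Gamma_{j-1}(Y)$ among the state values. This takes linearly many bits in the number of variables.

### B. Proof of Theorem 2

For every rule $B\vdash c$ of $\mathcal H$, include the two rules
$$B\wedge\mathsf{free}_c\vdash c\quad(\text{probability }1),\qquad B\wedge\mathsf{try}_c\vdash c\quad(\text{probability }p).$$
Add $c\wedge\mathsf{hit}_c\vdash\mathsf{goal}$ for each $c\in H$, and $\mathsf{alarm}\vdash\mathsf{goal}$, all with probability one. The hidden structure is $\mathcal H$. The parameter $p$ matters only in part (b).

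**Part (a).** The defender keeps a list $P\subseteq H$, initially empty. The protocol has $k$ rounds. In each round the defender

1. offers $\{\mathsf{free}_c:c\in H\}$;
2. adds one new capability of its choice to $P$;
3. offers $\{\mathsf{hit}_c:c\notin P\}$.

The attacker gains at most one hidden capability per round. An informed defender can therefore keep the hidden set inside $P$ at step 3, so $V_{\rm full}=1$.

Now let the attacker draw a uniformly random order $(c_1,\dots,c_k)$, gain $c_i$ in round $i$, and take the goal whenever possible. To survive round $i$, the defender needs $P=\{c_1,\dots,c_i\}$. It survives all rounds only if its sequence of additions equals the order.

While it survives, all attacker moves are silent. The additions that an observation-based strategy makes along silent histories are independent of the order. Hence $V_{\rm po}\le1/N$, and Theorem 1 gives equality.

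**Part (b).** Fix an order $(c_1,\dots,c_k)$, a rational $\lambda>0$ and an integer $M>\lambda$. Put $p=\lambda/M$. The defender keeps counters $i$ and $s$, both initially zero. Each round begins with the offer $\mathsf{try}_{c_{i+1}}$. The defender then chooses one of two options.

- *Patch:* offer $\mathsf{free}_{c_{i+1}}$ and increase $i$.
- *Wait:* offer $\mathsf{hit}_{c_{i+1}}$ and increase $s$.

The rounds stop when $i=k$ or $s=M$. A forced command then offers $\mathsf{alarm}$ with probability $1-(1-p)^{M-s}$.

*Partial observation.* Let the attacker attempt an enabled rule whenever there is one. Until it reaches the goal, it begins each round holding exactly $c_1,\dots,c_i$. Its first move in the round is silent, so the defender's choice is independent of whether that attempt succeeded. Waiting thus loses at once with probability $p$, while patching never does.

It follows that
$$(1-p)^{M-s}\cdot\mathbf 1\{\text{goal not yet reached}\}$$
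is a martingale over the boundedly many rounds. Its final expectation is the defender's winning probability. Hence $V_{\rm po}\le(1-p)^M$.

*Full observation.* Let the defender patch exactly when the attacker has just gained $c_{i+1}$. No $\mathsf{hit}$ rule is ever enabled. The defender therefore wins with probability at least $\mathbb E[(1-p)^{M-s}]$, where $s$ is the final count.

Toss an independent coin with heads probability $p$ for each round, and let it decide the first attempt if the attacker makes one. Every tails round is a waiting round. Hence $s\ge\min\{M,s^*\}$, where $s^*$ is the number of tails before the $k$-th head. The event $s^*\ge M$ says that fewer than $k$ heads precede the $M$-th tail. Consequently
$$\begin{aligned}V_{\rm full}&\ge\Pr(s^*\ge M)+\sum_{s=0}^{M-1}\binom{s+k-1}{k-1}p^k(1-p)^s(1-p)^{M-s}\\&=(1-p)^M\sum_{i=0}^{k-1}\binom{M+i-1}{i}p^i+(1-p)^M\binom{M+k-1}{k}p^k\\&\ge(1-\lambda/M)^M\sum_{i=0}^k\frac{\lambda^i}{i!}.\end{aligned}$$

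As $M\to\infty$, the bounds on $V_{\rm po}$ and $V_{\rm full}$ tend to $e^{-\lambda}$ and $\Gamma_k(e^{-\lambda})$. Taking $\lambda$ close to $\ln(1/x)$ completes the proof. ∎

### C. Proofs of Theorems 3 and 4

**Upper Bounds.** A strategy gives the goal probability zero against all attackers exactly when no finite play consistent with it reaches the goal. By the knowledge construction [5, 18], such a strategy exists exactly when the defender wins the perfect-information safety game on pairs $(o,K)$. Here $K\subseteq2^H$ is the family of hidden sets consistent with the observations so far, and the opponent chooses among the possible next observations. A memoryless strategy in that game needs only $K$ as memory in the original game. This proves the first claim of Theorem 4.

The family $K$ evolves in three ways.

- A defender move leaves it unchanged.
- A silent move keeps all its members, since the attacker may idle, and may add supersets of members.
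- The gain of a visible capability replaces $K$ by $K\cap U$, where $U$ consists of the hidden sets that enable some rule for that capability. The family $U$ is closed under supersets.

After an update of the third kind, all later families are contained in $U$. So a removed set never returns. In any sequence of updates, each set enters at most once and leaves at most once, and $K$ changes at most $2^{k+1}$ times.

We compute recursively the set $\mathrm{Win}(K)$ of observations $o$ for which $(o,K)$ is winning. For every transition that leads to some $(o',K')$ with $K'\ne K$, call $\mathrm{Win}(K')$ and record whether it contains $o'$. Then solve the remaining safety game on observations. Each call uses exponential space, and the recursion has depth at most $2^{k+1}+1$. The problem is therefore in EXPSPACE.

**Probes.** Fix $n\ge1$ and a finite alphabet $\Sigma$. A *probe* has the hidden capabilities $a_{i,b}$ and $d_i$ for $1\le i\le n$ and $b\in\{0,1\}$, and $u_{i,z}$ for $0\le i\le n$ and $z\in\Sigma$. Its rules are as follows, with the prerequisite $d_0$ omitted:
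$$\begin{aligned}\mathsf{pick}_i&\vdash a_{i,b},&\qquad \mathsf{down}_{i,b}\wedge a_{i,b}\wedge d_{i-1}&\vdash d_i,\\ \mathsf{write}_z\wedge d_n&\vdash u_{n,z},&\mathsf{up}_{i,b}\wedge a_{i,b}\wedge u_{i,z}&\vdash u_{i-1,z}.\end{aligned}$$

The protocol first offers $\mathsf{pick}_1,\dots,\mathsf{pick}_n$, one at a time. It then traverses the complete binary tree of depth $n$ in depth-first order, making these offers:

- $\mathsf{down}_{i,x_i}$ on *entry* to the node $x_1\dots x_i$;
- $\mathsf{write}_{w(x)}$ at the leaf $x$, for one symbol $w(x)\in\Sigma$ that may be chosen at that moment;
- $\mathsf{up}_{i,x_i}$ on *exit* from the node $x_1\dots x_i$.

The traversal needs $O(n)$ defender variables and polynomially many commands. Offers of unrelated switches may be inserted anywhere. We say that the probe has *address* $x$ if the attacker holds $a_{i,x_i}$ for all $i$.

**Lemma 3.** *A probe has at most one address. If the attacker holds $u_{0,z}$ after the traversal, then the probe has an address $x$, and $z=w(x)$. Conversely, for each $x$ the attacker can obtain the address $x$ and the capability $u_{0,w(x)}$ by silent moves, provided its attempts succeed.*

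*Proof.* Each $\mathsf{pick}_i$ is offered for a single move, so at most one of $a_{i,0},a_{i,1}$ is gained.

To gain $u_{0,z}$, the attacker must gain $d_1,\dots,d_n,u_{n,z},\dots,u_{0,z}$ in this order. This requires an address $x$. Moreover, $d_i$ is gained at an offer of $\mathsf{down}_{i,x_i}$, and $u_{i-1,z}$ at an offer of $\mathsf{up}_{i,x_i}$. Regard the start and the end of the traversal as the entry and the exit of the root.

The entry to $x_1\dots x_i$ is the first offer of $\mathsf{down}_{i,x_i}$ after the entry to $x_1\dots x_{i-1}$. By induction on $i$, the capability $d_i$ is gained no earlier than the entry to $x_1\dots x_i$.

The exit from $x_1\dots x_i$ is the last offer of $\mathsf{up}_{i,x_i}$ before the exit from $x_1\dots x_{i-1}$. By induction on $i$, the capability $u_{i-1,z}$ is gained no later than the exit from $x_1\dots x_i$.

Thus $u_{n,z}$ is gained between the entry to the leaf $x$ and the exit from it. The only write offer in that interval is $\mathsf{write}_{w(x)}$, so $z=w(x)$.

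For the converse, the attacker picks $x$ and uses the entries, the write and the exits along the branch of $x$. ∎

We also use two visible gadgets.

- To *ask for a bit*, the defender offers $\mathsf{ask}$, where $\mathsf{ask}\vdash\mathsf{bit}$ is a rule. It copies the truth value of $\mathsf{bit}$ and then revokes it. The attacker can produce either answer with positive probability.
- A hidden capability $c$ *can be shown* if we add a visible capability $\hat c$ and the rule $\mathsf{show}\wedge c\vdash\hat c$.

**Memory Lower Bound.** Take one probe with $\Sigma=\{0,1\}$, so that $k=5n+2$. At each leaf $x$, the defender must ask for a bit, write it as $w(x)$, and erase its copy. Only the capabilities $a_{i,b}$ can be shown. After the traversal, $\mathsf{show}$ is offered $n$ times. If a full address has been shown, the defender must offer one of $\mathsf{hit}_0,\mathsf{hit}_1$. The goal rules are $\mathsf{hit}_z\wedge u_{0,z}\vdash\mathsf{goal}$.

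By Lemma 3, the defender is safe if it remembers $w$ and answers the address $x$ with $\mathsf{hit}_{1-w(x)}$.

Consider any finite-memory strategy that gives the goal probability zero. The observation at the end of the traversal does not depend on $w$. For each $w:\{0,1\}^n\to\{0,1\}$, choose a memory state $q_w$ that has positive probability at that point when the answers were $w$.

Suppose that $q_w=q_{w'}$ and $w(x)\ne w'(x)$. From this memory state, showing $x$ bit by bit leads to some offer $\mathsf{hit}_z$ with positive probability. One of the two words has the value $z$ at $x$. The attacker that dictates this word, aims the probe at $x$ and shows $x$ reaches the goal with positive probability. This is a contradiction, so the $2^{2^n}$ states $q_w$ are distinct. Theorem 4 follows.

**Hardness.** EXPSPACE equals alternating exponential time [4]. Fix a one-tape alternating machine for a language in this class, and an input. By standard normalizations there is $L=2^m$, with $m$ polynomial in the input length, such that:

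- step $r$ is determined by a bit $\beta_r$, which is existential for even $r$ and universal for odd $r$;
- every computation accepts or rejects within $L-1$ steps, and halting configurations repeat;
- the input and the head stay within the cells $1,\dots,L-2$.

A computation is an $L\times L$ table of cell contents $\gamma_{r,q}$, where the scanned cell also records the state. For a fixed function $\Delta$, all $r<L-1$ and all $1\le q\le L-2$,
$$\gamma_{r+1,q}=\Delta(\beta_r,\gamma_{r,q-1},\gamma_{r,q},\gamma_{r,q+1}).\tag{2}$$

Put $n=2m$ and identify the leaves with the pairs $(r,q)$, so that the traversal visits the table row by row. Use four disjoint probes. Each offer of the probe protocol is made four times in succession, once for each probe, and all four receive the same symbols.

Before row $r$, the defender chooses $\beta_r$ if $r$ is even and asks for it if $r$ is odd. At $(r,q)$ it writes the symbol $(\beta_r,\gamma_{r,q})$. It chooses $\gamma_{r,q}$ freely, subject to three guards: row $0$ is the initial configuration, the border columns are blank, and no cell records the rejecting state.

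The capabilities $a_{i,b}$ and $u_{0,z}$ of all four probes can be shown. After the traversal, $\mathsf{show}$ is offered $4(n+1)$ times. The only goal rule is $\mathsf{alarm}\vdash\mathsf{goal}$. The defender must offer $\mathsf{alarm}$ exactly when

- each probe has shown an address and a symbol,
- the addresses have the form $(r,q-1),(r,q),(r,q+1),(r+1,q)$, and
- the symbols violate (2), with $\beta_r$ read from the second symbol.

All guards are formulas of polynomial size, and the game can be built in polynomial time. The attack graph is acyclic, and each rule has at most three prerequisites.

*The machine accepts.* The defender follows a winning existential strategy and writes the true computation, which its guards allow. By Lemma 3, each shown symbol is the one written at the shown address. So $\mathsf{alarm}$ is never offered.

*The machine rejects.* Fix any observation-based strategy. Let the attacker leave the probes untouched and supply bits according to a winning universal strategy. Take a play of positive probability, up to the end of the traversal, in which all its attempts succeed.

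The table written in this play violates (2) somewhere. Otherwise it would be the true computation for the chosen bits, and it would contain the rejecting state.

Now consider the attacker that supplies the same bits and aims its probes at the four cells of this violation. Its additional moves are silent. So with positive probability the same table is written and all its attempts succeed. It then shows the violation and reaches the goal with positive probability.

Hence the defender can ensure $\langle\!\langle D\rangle\!\rangle\mathsf P_{\le0}[\mathsf F\,\mathsf{goal}]$ exactly when the machine accepts. The argument used only that the success probabilities are positive. Theorem 3 follows. ∎
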